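# Generic Pose Uniqueness in Directed Robot Networks from Bearings, Bearing Rates and Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the directed sensing graphs for which noiseless body-frame bearings, bearing rates and velocities, taken at one instant, determine the poses of a robot team in $\mathrm{SE}(3)$. Positions and linear velocities are assumed generic. Poses are sought up to a common rigid motion and, for each robot that measures no bearing, a rotation about its own velocity. We prove that local uniqueness is equivalent to an inequality over the partitions of the team. Global uniqueness at every generic state is equivalent to a strict form of the same inequality. Both conditions can be tested in deterministic polynomial time. Infinitesimal angle rigidity, assumed by recent observers that use these measurements, turns out to be generically sufficient for global uniqueness but not necessary. No distance measurement is needed.

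## I. Introduction

A robot with a camera and odometry knows its own body-frame velocity, the directions in which it sees its teammates, and the rates at which those directions turn. Keeping a teammate in view occupies a sensor that could serve the mission. It therefore matters which robots must observe which for the poses to be recoverable.

Presenza, Colombo, Mas and Giribet [1] showed that these measurements support pose estimation over directed graphs, even when some robots observe nobody. Their observer converges locally. It assumes *infinitesimal angle rigidity* (IAR), two measured distances, and exciting motion of some robots. Their subsequent work [2] allows switching graphs and removes the anchor, but retains IAR and one distance, and its guarantee is again local. This leaves open which graphs the measurements really require, and when they exclude false solutions far from the true one.

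Earlier results do not settle either question. Bearing rigidity in $\mathrm{SE}(3)$ [3] and its combination with known velocity inputs [4] have been studied through matrix rank conditions. A graph characterization of angle rigidity is available for undirected planar networks [5]. Motion has been used to recover the relative pose of two robots in space [6], and to relate observability over time to connectivity in the plane [7].

In this work we answer both questions for generic positions and velocities. Given a partition $\mathcal P$ of the robots, consider the pairs $(C,j)$ with $C\in\mathcal P$ and $j\notin C$. Let $n_1$ count the pairs in which exactly one robot of $C$ observes $j$, and let $n_2$ count those in which at least two do. Define
$$\delta(\mathcal P):=6|\mathcal P|-4n_1-5n_2. \tag{1}$$
Suppose that the graph is weakly connected and that $s$ robots observe nobody. Then $6+s$ degrees of freedom are always unobservable. We prove the following.

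- *(a)* The number of unobservable degrees of freedom is exactly $\max_{\mathcal P}\delta(\mathcal P)$.
- *(b)* Up to the unavoidable ambiguities, the poses are locally unique if and only if $\delta(\mathcal P)\le 6+s$ for all $\mathcal P$.
- *(c)* They are globally unique at every generic state if and only if, in addition, the inequality is strict whenever $\mathcal P$ separates two robots that measure bearings.

The closest mathematical precedents concern bodies joined by bars and hinges. They are the counts of Tay [8], [9] and Tanigawa [10], and the global rigidity theorems of [11], [12]. Those results assume independently placed joints. Here, all the constraints at a robot depend on the same six numbers, so they do not apply. A similar difficulty arises in the molecular theorem [13], whose proof also reduces to bodies of degree two. We use Connelly's principle that equivalent generic realizations share their stresses [14], and Hendrickson's method of finding a second realization on a compact curve [15]. The main new ingredient is Proposition 3.3: every solution, however distant from the true one, induces a linkage that carries no stress.

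Section II gives the model. Section III constructs and analyzes the linkage, and Section IV proves the characterizations. Examples follow in Section V, and Section VI concludes.

## II. Preliminaries

### A. Notation

The orthogonal projector onto $d^\perp\subset\mathbb R^3$ is $\Pi(d)$. A rigid motion $g:p\mapsto Qp+c$ acts on a position–velocity pair by $g(p,v):=(Qp+c,Qv)$.

A *twist* is a vector field $Y(p)=y+\theta\times p$. A *wrench* is a linear functional on twists. For any point $p$, it can be written as
$$\sigma(Y)=f\cdot Y(p)+m(p)\cdot\theta,\qquad\text{where } m(p')=m(p)+(p-p')\times f .$$
A nonzero wrench with $m(p)=0$ is a *force* along the line $p+\mathbb Rf$. It annihilates the rotation about another line exactly when the two lines are coplanar. Forces span the six-dimensional space of wrenches.

We write $\operatorname{trdeg}_{\mathbb F}(z)$ for the transcendence degree over a field $\mathbb F$ of the coordinates of $z$.

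### B. Robot and Network Models

Robot $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, has pose $(p_i,R_i)$ and knows its body-frame linear and angular velocities $u_i,\omega_i$. Its *state* is $x_i:=(p_i,v_i)$, where $v_i:=R_iu_i$. Its *line of motion* is $L_i:=p_i+\mathbb Rv_i$.

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and has no loops. An edge $(i,j)$ has *tail* $i$ and *head* $j$. For such an edge put $d:=p_j-p_i$ and $w:=v_j-v_i$. Robot $i$ measures
$$\beta_{ij}=R_i^\top d/\|d\|,\qquad \dot\beta_{ij}=-\omega_i\times\beta_{ij}+R_i^\top\Pi(d)w/\|d\| .$$
A robot is *active* if it has an outgoing edge and *passive* otherwise. The number of passive robots is $s$. The following assumptions hold throughout.

**Assumption 2.1 (Connectivity).** $\mathcal G$ is connected when directions are ignored.

**Assumption 2.2 (Genericity).** The $6N$ coordinates of $x=(x_i)_{i\in\mathcal V}$ are algebraically independent over $\mathbb Q$.

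Assumption 2.2 excludes a set of measure zero and does not restrict $R_i$ or $\omega_i$. We use its elementary consequences without comment. For example, $d\times w\ne0$, $d\cdot v_j\ne0$, and the lines $L_i$ are pairwise skew.

### C. Bearing-Rate Rigidity

Any other assignment of poses arises by applying a rigid motion $g_i$, with rotation part $Q_i$, to each robot $i$. Since $u_i$ is known, the new state is $g_ix_i$. The measurements are unchanged if and only if, for every edge $(i,j)$,
$$g_i^{-1}g_jx_j=(p_i+\lambda d,\ v_i+\lambda w+\mu d)\quad\text{for some }\lambda>0,\ \mu\in\mathbb R. \tag{2}$$
We then call $g=(g_i)$ a *solution*. Rigid motions preserve speed, so $(\lambda,\mu)$ lies on the ellipse
$$\|v_j+(\lambda-1)w+\mu d\|=\|v_j\|. \tag{3}$$

A solution is *trivial* if there is a rigid motion $g_0$ such that $g_i=g_0$ for each active $i$, and $g_0^{-1}g_j$ is a rotation about $L_j$ for each passive $j$. The trivial solutions form a manifold of dimension $6+s$.

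**Definition 2.3.** The pair $(\mathcal G,x)$ is *locally rigid* if all solutions near the identity are trivial, and *globally rigid* if all solutions are trivial. The graph $\mathcal G$ has either property if $(\mathcal G,x)$ has it for every generic $x$.

Linearizing (2) for twists $X_i$, with $Y=X_j-X_i$, gives
$$Y(p_j)=\dot\lambda d,\qquad \theta\times v_j=\dot\lambda w+\dot\mu d .$$
The second equation forces $\dot\lambda\,w\cdot v_j+\dot\mu\,d\cdot v_j=0$. Hence $Y$ ranges over the span of the two twists
$$\rho_j(p):=v_j\times(p-p_j),\qquad \tau_{ij}(p):=(d\cdot v_j)\,d+(d\times w)\times(p-p_j),$$
and $\dot\lambda=0$ exactly when $Y\in\mathbb R\rho_j$. The kernel of the measurement Jacobian is therefore
$$\mathcal Z:=\{(X_i):X_j-X_i\in\operatorname{span}(\rho_j,\tau_{ij})\text{ for all }(i,j)\in\mathcal E\}.$$

**Lemma 2.4.** Near the identity, the solutions form an analytic manifold with tangent space $\mathcal Z$. In particular, $(\mathcal G,x)$ is locally rigid if and only if $\dim\mathcal Z=6+s$.

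*Proof.* The rank of the measurement map at $g$ equals its rank at the identity for the state $(g_ix_i)$. The latter is the rank of a matrix that is rational in the state, so it is largest at the generic state $x$. The rank is thus constant near the identity, and the constant rank theorem applies. ∎

## III. The Linkage of a Solution

### A. Links and Stresses

Fix any solution $g$. Let $\mathcal P_g$ be the partition in which $i$ and $j$ share a class when $g_i=g_j$. Write $C(i)$ for the class of $i$.

**Lemma 3.1.**

1. If $(i,j),(j,i)\in\mathcal E$, then $g_i=g_j$.
2. If two robots of one class observe $j$, then $(\lambda,\mu)=(1,0)$ on both edges.

*Proof.* 1) The two edges give
$$g_jx_j-g_ix_i=Q_i(\lambda d,\lambda w+\mu d)=Q_j(\lambda'd,\lambda'w+\mu'd).$$
Positivity yields $\lambda=\lambda'$. Then $Q_i$ and $Q_j$ agree on $d$ and on $d\times w$, so they are equal. The velocity part now reads $w=\lambda w+\mu d$. Thus $\lambda=1$ and $g_i=g_j$.

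2) Both edges have the same left side in (2), and their vectors $d,d'$ are independent. The positions give $\lambda=\lambda'=1$. The velocities then give $\mu d=\mu'd'$. ∎

A *link* of a partition is a pair $(C,j)$, with $j\notin C$, such that some robot of $C$ observes $j$. Represent each link of $\mathcal P_g$ by one such edge $(i,j)$. The link inherits its ends and the quantities $d,w,\lambda,\mu$ from this edge.

A link is *slack* if $\lambda\ne1$ and *tight* if $\lambda=1$. By (3), a tight link is either a *hinge*, with $\mu=0$, or a *mirror*, with $\mu=-2\,v_j\cdot d/\|d\|^2$. Set
$$\mathcal N_\ell:=\operatorname{span}(\rho_j,\tau_{ij})\ \text{ if $\ell$ is slack},\qquad \mathcal N_\ell:=\mathbb R\rho_j\ \text{ if $\ell$ is tight}.$$
The *weight* of $\ell$ is the codimension of $\mathcal N_\ell$, namely $4$ or $5$. These spaces are evaluated at the true state $x$.

A *motion* of the linkage assigns a twist to each class so that $X_{C(j)}-X_{C(i)}\in\mathcal N_\ell$ on every link. A wrench is *admissible* for $\ell$ if it annihilates $\mathcal N_\ell$. A *stress* assigns an admissible wrench to each link so that, at each class, the incoming and outgoing wrenches have equal sums.

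An admissible wrench has $m(p_j)\perp v_j$. Hence it is described uniquely by a pair $(f,a)$ with
$$m(p_j)=v_j\times a,\qquad a\cdot d=0. \tag{4}$$
In these coordinates, $\sigma(Y)=f\cdot Y(p_j)+a\cdot(\theta\times v_j)$. For a slack link, the remaining condition $\sigma(\tau_{ij})=0$ is
$$f\cdot d+a\cdot w=0. \tag{5}$$

### B. Transfer of Stresses

For a link $\ell$ represented by $(i,j)$, define
$$k:=1/\lambda,\quad l:=-\mu/\lambda^2,\quad (f^*,a^*):=(kf+la,\ ka),\quad U:=Q_j^\top Q_i .$$
By (2),
$$U^\top v_j=v_j+(\lambda-1)w+\mu d. \tag{6}$$
The *discrepancy* $\Delta=(\Delta^f,\Delta^a)$ of an admissible wrench is
$$\Delta:=(f^*-f,\ a^*-a)\ \text{ at the tail},\qquad \Delta:=(Uf^*-f,\ Ua^*-a)\ \text{ at the head}.$$
Let $v_{\rm end}$ be the velocity at the end in question. From (4)–(6),
$$\Delta^a\cdot v_{\rm end}=(k-1)\,a\cdot v_{\rm tail}, \tag{7}$$
$$\Delta^f\cdot v_{\rm end}=(k-1)\,f\cdot v_{\rm tail}\quad\text{if $\ell$ is slack and }a=0. \tag{8}$$

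A stress is balanced at each class. The next lemma shows that its discrepancies are balanced at each individual robot. The tangent-space argument is that of [14].

**Lemma 3.2.** For every stress and every robot, the discrepancies at the link heads located at that robot have the same sum as those at the link tails located there.

*Proof.* For $(b,z)\in\mathbb R^3\times\mathbb R^3$, put
$$\varphi_\ell(b,z):=(bb^\top,\ b\times z)/\|b\|^2\ \text{ ($\ell$ slack)},\qquad \varphi_\ell(b,z):=(b,\ b\times z)\ \text{ ($\ell$ tight)}.$$
Then $\varphi_\ell\circ A_\ell=\varphi_\ell$, where $A_\ell(b,z):=(\lambda b,\lambda z+\mu b)$. On $\mathbb R^{6N}\times\mathrm{SE}(3)^{\mathcal P_g}$, define the rational map
$$\Phi(y,h):=\big(y,\ (\varphi_\ell(z_\ell))_\ell\big),\qquad z_\ell:=h_{C(i)}^{-1}h_{C(j)}y_j-y_i .$$
We have $z_\ell=(d,w)$ at $(x,\mathrm{id})$ and $z_\ell=A_\ell(d,w)$ at $(x,g)$. Thus $\Phi(x,\mathrm{id})=\Phi(x,g)$.

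We claim that
$$\operatorname{range}D\Phi(x,g)\subseteq\operatorname{range}D\Phi(x,\mathrm{id}).$$
The substitution $y_i\mapsto\gamma_{C(i)}y_i$, $h_C\mapsto h_C\gamma_C^{-1}$, with $\gamma_C\in\mathrm{SE}(3)$, changes $\Phi$ by an invertible affine map. For $\gamma$ generic over $\mathbb Q(x)$, it moves $(x,\mathrm{id})$ to a generic point of the irreducible domain. At a generic point, $D\Phi$ maps onto the tangent space of the Zariski closure of the image. At any other point of the same fiber, it maps into that space. This proves the claim.

The kernel of $D\varphi_\ell(d,w)$ is spanned by $(0,d)$ and, if $\ell$ is slack, by $(d,w)$. By (4) and (5), there is a covector $\eta_\ell$ with $\eta_\ell D\varphi_\ell(d,w)=(f_\ell,a_\ell)$. Invariance under $A_\ell$ gives $\eta_\ell D\varphi_\ell(A_\ell(d,w))=(f_\ell^*,a_\ell^*)$.

Let $\Psi:=\sum_\ell\eta_\ell\varphi_\ell(z_\ell)$. The stress condition says that $\partial_h\Psi(x,\mathrm{id})=0$. Hence the covector $(-\partial_y\Psi(x,\mathrm{id}),\eta)$ annihilates the range of $D\Phi(x,\mathrm{id})$, and so also that of $D\Phi(x,g)$. It follows that $\partial_y\Psi(x,g)=\partial_y\Psi(x,\mathrm{id})$. The block of this equality belonging to each robot is the assertion. ∎

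### C. Absence of Stresses

**Proposition 3.3.** The linkage of any solution has no nonzero stress.

*Proof.* *Step 1 (reduction to one robot).* Suppose otherwise. Let $F$ be a minimal set of links supporting a nonzero stress, and let $F$ meet $n$ classes. By minimality, a stress on $F$ is determined by its value on any one link. These stresses therefore form a space of dimension at most $5$. The balance equations have rank at most $6n-6$, so the total weight of $F$ is at most $6n-1$.

Each of the $n$ classes meets at least two links of $F$. Distribute the weight of each link by giving $2$ to each end class, and a further $1$ to the tail class if the link is tight. Some class $C$ receives at most $5$. It meets exactly two links, and they are not both tight with tail in $C$.

Call them links 1 and 2, and use these subscripts for their data. If either is slack, take link 1 to be slack, with its head in $C$ if possible. Otherwise take link 1 with its head in $C$. Let $i$ be the end of link 1 in $C$, and let $r_1$ be its other end.

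Up to sign, the two links carry the same wrench $\sigma\ne0$. Let $\Delta_1,\Delta_2$ be the discrepancies of $\sigma$ at $i$, with $\Delta_2:=0$ if link 2 has no end at $i$. Lemma 3.2 gives
$$\Delta_1=\Delta_2. \tag{9}$$
If link 2 has an end at $i$, let $r_2$ be its other end. Then $r_2\ne r_1$, by Lemma 3.1.

In Steps 2 and 3, link 1 is slack. If $\Delta_1=0$, comparing norms gives first $a_1=0$ and then $f=0$. Hence $\Delta_1\neq0$, and link 2 has an end at $i$.

Scale $\sigma$ so that one of its coordinates is $1$. Let $\mathbb F:=\mathbb Q(x_i,x_{r_2})$, and let $\mathbb K$ be the field of real numbers algebraic over $\mathbb F(\sigma,\lambda_2,\mu_2)$. If link 2 is slack, $\sigma$ contributes at most three transcendentals over $\mathbb F$, and the ellipse (3) at most one. If link 2 is tight, they contribute at most four and zero. Since $\operatorname{trdeg}_{\mathbb F}(x_{r_1})=6$,
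$$\operatorname{trdeg}_{\mathbb K}(x_{r_1})\ge2. \tag{10}$$
Put $\nu_\ell:=d_\ell\times w_\ell$. By (4) and (5), exactly one of the following holds:

- (a) $a_1\times f\ne0$;
- (b) $a_1=0$, and then $0\ne f\perp d_1$;
- (c) $a_1\ne0$ and $a_1,f\in\mathbb R\nu_1$.

*Step 2 (link 1 is slack with head $i$).*

*Case (a).* We may assume that $\Delta_2$ has entries in $\mathbb K$. This is immediate if link 2 has tail $i$. If it has head $i$, then $a_1-a_2\in\mathbb Rv_i$ by (4), and (9) reads
$$U_1(f_1^*,a_1^*)-U_2(f_2^*,a_2^*)=(0,\ a_1-a_2).$$
This equation and (6) are preserved when $U_1,U_2$ are multiplied on the left by a common rotation about $v_i$. Such a rotation can turn $U_2$ into any rotation satisfying (6), in particular one with entries in $\mathbb K$.

Write $\tilde f:=f+\Delta_2^f$. Then
$$U_1(k_1f+l_1a_1)=\tilde f,\qquad k_1U_1a_1=a_1+\Delta_2^a. \tag{11}$$
Let $a_1=a_0+tv_i$ with $a_0\perp v_i$. By (4), $a_0$ is nonzero and has entries in $\mathbb K$. Set $a(z):=a_0+zv_i$ and $\tilde a(z):=a(z)+\Delta_2^a$. By (11), $t$ is a root of
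$$\|\tilde a(z)\times\tilde f\|^2\,\|a(z)\|^4-\|a(z)\times f\|^2\,\|\tilde a(z)\|^4\in\mathbb K[z].$$

This polynomial is nonzero. Indeed, the quadratic $\|a(z)\|^2$ is irreducible over $\mathbb R$. It has the same leading coefficient as $\|\tilde a(z)\|^2$, and differs from it at $t$ because $k_1\ne1$. The two are therefore coprime. If the polynomial vanished, the quartic $\|a(z)\|^4$ would divide $\|a(z)\times f\|^2$, which is nonzero and has degree at most two.

Thus $t\in\mathbb K$. Norms and inner products in (11) give $k_1,l_1\in\mathbb K$. Then $U_1$ has entries in $\mathbb K$, since it is known on two independent vectors. Equation (6) now determines $w_1$ from $d_1$ over $\mathbb K$, and shows that $a_1\cdot w_1\in\mathbb K$. Finally, (4) and (5) confine $d_1$ to a line defined over $\mathbb K$. This contradicts (10).

*Case (b).* Here $\sigma$ is a force through $p_i$. There are four possibilities for link 2.

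- *Tight with head $i$.* Then $a_2=0$, and (9) gives $k_1\|f\|=\|f\|$, which is false.
- *Slack with head $i$.* Then $a_2=0$ and $f\perp d_2$. Norms in (9) give $k_1=k_2$, and (8) gives $f\perp v_{r_1}-v_{r_2}$. Together with $f\perp d_1$, this forces $f=0$.
- *Slack with tail $i$.* Then (9) gives $a_2=0$. The force also passes through $p_{r_2}$, so $f$ is both parallel and orthogonal to $d_2$.
- *Tight with tail $i$.* Then $f$ is orthogonal to $d_1$ and to $\rho_{r_2}(p_i)$. Hence $f$, $\Delta_2$ and $k_1=\|f+\Delta_2^f\|/\|f\|$ are algebraic over $\mathbb F(p_{r_1})$. Equation (8) for link 1 is then a nontrivial algebraic relation on $v_{r_1}$ over that field, contrary to genericity.

*Case (c).* If link 2 is tight, (7) and (9) give $\nu_1\cdot v_{r_1}=0$, which is false.

Suppose that link 2 is slack with head $i$. By symmetry and the cases already treated, we may assume that it also satisfies (c). Then $a_1-a_2\in\mathbb Rv_i$ makes $\nu_1,\nu_2,v_i$ dependent, which is false.

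Suppose that link 2 is slack with tail $i$, and write $j=r_2$. Up to scale, $\sigma(Y)=\alpha\,\nu_1\cdot Y(p_i)+\nu_1\cdot(\theta\times v_i)$ for some $\alpha$. Eliminating $\alpha$ from $\sigma(\rho_j)=\sigma(\tau_{ij})=0$ shows that $\nu_1$ is a zero of the quadratic form
$$\big(\nu\cdot\rho_j(p_i)\big)\big(\nu\cdot(\nu_2\times v_i)\big)-\big(\nu\cdot\tau_{ij}(p_i)\big)\big(\nu\cdot(v_j\times v_i)\big).$$
This form is defined over $\mathbb F$. At $\nu=d_2$, it equals $-(d_2\cdot v_j)\|d_2\|^2\,d_2\cdot(v_j\times v_i)\ne0$. This contradicts $\operatorname{trdeg}_{\mathbb F}(\nu_1)=3$.

*Step 3 (link 1 is slack with tail $i$).* By the labeling in Step 1, link 2 either has tail $i$ or is tight with head $i$. Put $\kappa:=k_1-1\ne0$. Equation (9) reads
$$\Delta_2^f=\kappa f+l_1a_1,\qquad \Delta_2^a=\kappa a_1. \tag{12}$$

*Case (a).* We have $\Delta_2^f\times\Delta_2^a=\kappa\,f\times\Delta_2^a\ne0$. Thus $\kappa$ and $a_1$ are defined over $\mathbb F(\sigma,\Delta_2)$. Moreover,
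$$v_{r_1}\times a_1+d_1\times f=m(p_i).$$
The inner product of this equation with $a_1$, together with $a_1\cdot d_1=0$, confines $d_1$ to a line. The same equation and (5) determine $v_{r_1}$ from $d_1$. Hence
$$\operatorname{trdeg}_{\mathbb F(\sigma,\Delta_2)}(x_{r_1})\le1 .$$
If link 2 has tail $i$, this contradicts (10).

If link 2 is tight with head $i$, it gives $\operatorname{trdeg}_{\mathbb F}(\sigma,U_2)\ge5$. The normalized $\sigma$ has four parameters, and (6) confines $U_2$ to a circle of rotations defined over $\mathbb F$. So $U_2$ is not algebraic over $\mathbb F$, and $\sigma$ is generic over $\mathbb F(U_2)$ among the normalized wrenches admissible for link 2. Since $U_2^\top v_i\ne-v_i$, the circle contains only one half-turn. Thus $U_2$ is neither a half-turn nor the identity.

By (12), $\det(\Delta_2^f,\Delta_2^a,f)=0$, that is,
$$\det\big(U_2(f+l_2a_2),\ U_2a_2-a_2,\ f\big)=0 .$$
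By genericity and homogeneity, this holds for all $f\in\mathbb R^3$ and all $a_2\perp d_2$. Its part quadratic in $f$ gives $(U_2a_2-a_2)\cdot(f\times U_2f)=0$. For a rotation other than the identity or a half-turn, the vectors $f\times U_2f$ span $\mathbb R^3$. Hence $U_2$ fixes $d_2^\perp$ pointwise and is the identity, a contradiction.

*Case (b).* Here $\sigma$ is a force through $p_{r_1}$. We first show that $f\perp d_2$.

- If link 2 is slack, (12) gives $a_2=0$, and (5) applies.
- If link 2 is tight with tail $i$, (12) gives $\kappa f=l_2a_2\perp d_2$.
- If link 2 is tight with head $i$, then $a_2\ne0$, because $m(p_i)=d_1\times f\ne0$. Now (12) gives $U_2a_2=a_2$ and $U_2(f+l_2a_2)=k_1f$. Comparing the norms of the components orthogonal to $a_2$ gives $f\in\mathbb Ra_2$.

So $\sigma$ acts along $p_{r_1}+\mathbb R(d_1\times d_2)$. This line depends only on positions and misses $p_i$ and $p_{r_2}$. It is therefore skew to both $L_i$ and $L_{r_2}$, and $\sigma$ is not admissible for link 2.

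*Case (c).* If link 2 is tight, (7) gives $\nu_1\cdot v_i=0$. If it is slack, (12) gives $a_1\in\mathbb Ra_2$, so $\nu_1\cdot d_2=0$. Both are false.

*Step 4 (both links are tight).* Link 1 has head $i$. The stress equations on $F$ now involve $x_i$ only through the line $L_i$.

First, the stress can be chosen so that $\sigma$ is not a force along $L_i$. If link 2 has head $j\ne i$, this is automatic, since $L_i$ and $L_j$ are skew. If both heads are $i$, let $W$ be the space of wrenches $\sigma'$ such that $\sigma'$ on link 1 and $-\sigma'$ on link 2 can be balanced by admissible wrenches on the other links of $F$. This space is defined over $\mathbb Q(x_r:r\ne i)$. If it contains a force along the generic line $L_i$, it contains all forces, and hence all wrenches. In that case every wrench annihilating $\rho_i$ extends to a stress.

Write $p_i=p^\circ+t\hat v$, where $p^\circ\in L_i$ has third coordinate $0$ and $\hat v\in\mathbb Rv_i$ has third coordinate $1$. Then $t$ is transcendental over $\mathbb F':=\mathbb Q(p^\circ,\hat v,x_r:r\ne i)$. The stress space has a basis over $\mathbb F'$, so we may choose the stress above with entries in $\mathbb F'$. The moment $m:=m(p_i)$ is then a nonzero affine function of $t$, and $a_1\ne0$.

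Consider a mirror link joining $i$ and $r$, in either direction. Equation (4) gives $la=2\,m(p_{\rm head})\times d/\|d\|^2$. Writing $m_r:=m(p_r)$, which does not depend on $t$, we obtain
$$\Gamma:=\|f^*\|^2-\|f\|^2=4\,\frac{(m\cdot m_r)\|d\|^2-(m_r\cdot d)^2}{\|d\|^4}. \tag{13}$$
Set $\Gamma:=0$ for a hinge or for a link with no end at $i$. Norms in (9) give $\Gamma_1=\Gamma_2$. Since $t$ is transcendental, this is an identity of rational functions of $t$.

The quadratics $\|d\|^2$ are irreducible over $\mathbb R$, and they are coprime for different robots $r$. The numerator in (13) has degree at most three. Hence $\Gamma\equiv0$ for each mirror link at $i$. Irreducibility then gives $m_r\cdot d\equiv0$ and $m\cdot m_r\equiv0$.

Thus $m_r$ is orthogonal to both $d$ and $v_i$. So is $m$, because $m\cdot d=m_r\cdot d$ and $\sigma(\rho_i)=0$. The two moments are therefore parallel as well as orthogonal, and $m_r=0$. In other words, $\sigma$ is a force through $p_r$.

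If both links were mirrors with an end at $i$, then $\sigma$ would act along the line through $p_{r_1}$ and $p_{r_2}$. That line is skew to $L_i$, so this is impossible. If link 2 has tail $i$, then $\Delta_2=0$: this is clear for a hinge, and for a mirror it follows from $m_{r_2}=0$. After exchanging the links if needed, either $\Delta_2=0$ or link 2 is a hinge with head $i$.

Put $U:=U_1$ in the first case and $U:=U_2^\top U_1$ in the second. In the second case, $U_2$ fixes $v_i$ and $a_1-a_2\in\mathbb Rv_i$. In both cases, (9) becomes
$$Ua_1=a_1,\qquad U(f+l_1a_1)=f.$$
Taking the inner product with $a_1$ gives $l_1=0$, so link 1 is a hinge. Then $U$ fixes the independent vectors $v_i$ and $a_1$, so $U=I$.

For a hinge with head $i$ and tail $r$, the motion $g_i^{-1}g_r$ fixes $p_i$ and has rotation part $U_\ell$. We conclude that $g_{r_1}=g_i$ in the first case and $g_{r_1}=g_{r_2}$ in the second. The former is impossible because a link joins distinct classes. The latter would make links 1 and 2 the same link. ∎

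## IV. Rigidity Analysis

By Proposition 3.3, the constraints of the linkage of any solution $g$ are independent. Each link has weight at least $4$. By Lemma 3.1, a link with two or more edges has weight $5$. Therefore
$$\dim\{\text{motions of the linkage of }g\}\le\delta(\mathcal P_g). \tag{14}$$

**Theorem 4.1 (Degrees of freedom).** For every generic $x$,
$$\dim\mathcal Z=\max_{\mathcal P}\delta(\mathcal P).$$

*Proof.* Fix $\mathcal P$ and assign one twist to each class. On a link with a single edge, impose the four equations of that edge. On any other link $(C,j)$, impose the five equations $X_{C(j)}-X_C\in\mathbb R\rho_j$. The resulting space lies in $\mathcal Z$ and has dimension at least $\delta(\mathcal P)$.

Conversely, let $\mathcal S$ be a connected analytic neighborhood of the identity in the solution set, given by Lemma 2.4. Choose $g\in\mathcal S$ at which each of the finitely many equations $g_i=g_j$ and $\lambda_{ij}=1$ holds only if it holds throughout $\mathcal S$. Differentiating these identities at the identity shows that every element of $\mathcal Z$ is a motion of the linkage of $g$. Now (14) gives $\dim\mathcal Z\le\delta(\mathcal P_g)$. ∎

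Splitting a passive robot off a larger class increases $\delta$ by at least $6-5$. Hence *every passive robot is a singleton in every partition that maximizes $\delta$*.

**Theorem 4.2 (Characterization of local and global rigidity).** Let $\mathcal G$ be a weakly connected directed graph with $s$ passive robots.

1. $\mathcal G$ is locally rigid if and only if $\delta(\mathcal P)\le6+s$ for every partition $\mathcal P$. If this condition fails, no generic state is locally rigid.
2. $\mathcal G$ is globally rigid if and only if, in addition, $\delta(\mathcal P)<6+s$ for every $\mathcal P$ that separates two active robots. If this condition fails, there is a nonempty open set of states in which no generic state is globally rigid.

*Proof.* Part 1 follows from Lemma 2.4 and Theorem 4.1. For part 2, we may therefore assume that $\mathcal G$ is locally rigid.

*Step 1 (sufficiency).* Let $g$ be any solution. For each passive $j$, compose $g_j$ on the right with a rotation about $L_j$ so that $j$ becomes a singleton of $\mathcal P_g$. The result is still a solution, and it is trivial exactly when $g$ is.

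The linkage now has the $6+s$ trivial motions. By (14), $\delta(\mathcal P_g)\ge6+s$. Strictness implies that all active robots lie in one class. Then $n_1+n_2=s$ and $\delta(\mathcal P_g)=6+s+n_1$, so $n_1=0$. By Lemma 3.1, all links are hinges. Thus $g$ is trivial.

*Step 2 (a square system).* For necessity, let $\mathcal P$ separate two active robots and satisfy $\delta(\mathcal P)=6+s$. It maximizes $\delta$, so its passive robots are singletons.

Take as unknowns a rigid motion $h_C$ for each active class, with one of them fixed to the identity, and a state $x_j'$ of speed $\|v_j\|$ for each passive robot. For active $j$, put $x_j':=h_{C(j)}x_j$. The number of unknowns is
$$6(|\mathcal P|-s-1)+5s=4n_1+5n_2 .$$
For a link $(C,j)$, the state $h_C^{-1}x_j'$ lies in the five-dimensional manifold of states with speed $\|v_j\|$. If the link has a single edge, require this state to equal the right side of (2) for some real $\lambda,\mu$, with no sign restriction. Otherwise require it to equal $x_j$.

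Near the true configuration, these requirements amount to $4n_1+5n_2$ smooth equations. A solution of their linearization gives an element of $\mathcal Z$. That element is trivial, and so it is zero in the present coordinates. The Jacobian is therefore invertible.

*Step 3 (a compact curve).* We relax one link by a parameter $t$.

If $n_1>0$, choose a link with a single edge $e$, and add $t\,(d\times w)$ to the velocity on the right side of its constraint. Since $d,w,d\times w$ are independent, the fixed speeds bound $t$ and all the $\lambda,\mu$. Connectivity then bounds all the unknowns.

If $n_1=0$, consider the graph whose vertices are the classes and whose edges are the links. Choose a link $(C,j)$ on a path between two active classes. It is not a bridge, since otherwise assigning $\rho_j$ to one side and zero to the other would give a nontrivial element of $\mathcal Z$. Replace its constraint by $h_C^{-1}x_j'=(p_j+tb,v_j)$, for a fixed $b\ne0$. The remaining links bound all the unknowns, and hence also $t$.

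In both cases, the relaxed system defines a compact real algebraic set. Near the true configuration, this set is an arc parametrized by $t$. The Zariski closure of the arc is a compact real algebraic curve within the set. A real algebraic curve has an even number of half-branches at each point [16, Sec. 9.5]. So the curve is a finite graph with even degrees, and the arc lies on a simple closed curve.

Since $t$ changes sign at the true configuration, it vanishes at a second point of this closed curve. That point gives a nontrivial solution, provided that every $\lambda$ is positive there. If $n_1=0$, every $\lambda$ equals $1$, and the proof is complete.

*Step 4 (positivity).* Let $n_1>0$. The edge $e$ is not a bridge of $\mathcal G$, since otherwise $\tau_e$ would give a nontrivial element of $\mathcal Z$. Choose a spanning tree of $\mathcal G-e$. Consider the states with the following two properties:

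- the lengths of the tree edges, in increasing order, have successive ratios greater than $10$;
- $\|\Pi(d)w\|>4\|v_j\|$ on each tree edge $(i,j)$.

These states form an open set. It is nonempty, because on a tree we can choose the edge vectors freely and make each tail much faster than its head.

Let $x$ be a generic state in this set. Projecting (3) orthogonally to $d$ gives $|\lambda-1|\,\|\Pi(d)w\|\le2\|v_j\|$. Hence $|\lambda-1|<1/2$ on every tree edge, along the whole closed curve. On any tree path, the longest edge therefore remains longer than all the others combined, since $\tfrac12>\tfrac32\cdot\tfrac19$. So no two robots coincide anywhere on the curve, and no $\lambda$ vanishes. By continuity, every $\lambda$ remains positive. ∎

**Corollary 4.3.** Local and global rigidity of $\mathcal G$ can be decided in deterministic polynomial time.

*Proof.* Let $e(C,j)$ count the edges from $C$ to $j$, and let $\chi_j(C)$ be $1$ if $j\in C$ and $0$ otherwise. Define
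$$c(C):=\sum_{j\in\mathcal V}\Big(\min\{5,\ 4e(C,j)+5\chi_j(C)\}-5\chi_j(C)\Big).$$
Each term is a truncated nonnegative modular function minus a modular function, so $c$ is submodular. Also, $-\delta(\mathcal P)=\sum_{C\in\mathcal P}(c(C)-6)$.

The sum of a submodular function over the classes of a partition can be minimized in polynomial time; this is the Dilworth truncation [17, Ch. 48]. Apply it to $c-6-1/(2N)$. The result maximizes $\delta$ and, subject to that, has as many classes as possible. The graph is locally rigid exactly when this partition has $\delta=6+s$. It is globally rigid exactly when the partition also has $s+1$ classes. ∎

Recall from [1] that a framework is IAR if the only infinitesimal displacements of the positions that preserve all angles between bearings taken by a common robot are the infinitesimal similarities. These form a space of dimension $7$.

**Corollary 4.4.** If $N\ge4$ and $\mathcal G$ is IAR at generic positions, then $\mathcal G$ is globally rigid.

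*Proof.* Let $\mathcal G'$ be obtained by deleting the outgoing edge of each robot that has exactly one. No angle is lost, so $\mathcal G'$ is IAR. It is connected, since otherwise one component could be translated. Each of its $s'$ passive robots is observed at least twice, since otherwise that robot could move alone along its line of sight.

Consider a partition for $\mathcal G'$ with passive singletons and $q$ active classes. If $q=1$, then $\delta=6+s'$. In general, assign a twist $X_C$ to each active class and a displacement $\xi_j$ to each passive robot. Put $\xi_j:=X_{C(j)}(p_j)$ for active $j$. On each link $(C,j)$, require $\xi_j-X_C(p_j)$ to be parallel to $d$ if the link has one edge, and zero otherwise.

Every such $\xi$ preserves all angles. It also determines the twists, because each active robot of $\mathcal G'$ has two independent bearings. Thus IAR gives
$$6q+3s'-2n_1-3n_2\le7. \tag{15}$$
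Since $4n_1+5n_2\ge\frac53(2n_1+3n_2)$, we obtain $\delta\le s'+\frac{35}{3}-4q<6+s'$ for $q\ge2$. All maximizers of $\delta$ have passive singletons, so Theorem 4.2 shows that $\mathcal G'$ is globally rigid.

Hence every solution for $\mathcal G$ fixes all states, after a common rigid motion. The rotation of each active robot of $\mathcal G$ then fixes its velocity and one bearing, so it is the identity. ∎

## V. Examples

*No angles at all.* In the directed triangle $1\to2\to3\to1$, each robot measures one bearing and $s=0$. The partitions into one, two and three classes have $\delta=6,4,6$. The triangle is therefore locally rigid but not globally rigid.

*Half as many bearings.* For odd $N$, join $(N-1)/2$ directed triangles at a common robot. The resulting graph is locally rigid and has $3(N-1)/2$ edges. The partition into singletons shows that this is the minimum when $s=0$. Recovering all poses from bearings alone, even up to scale, requires $2|\mathcal E|\ge6N-7$, that is, at least $3(N-1)$ edges.

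*Two cameras that do not see each other.* Let two active robots observe the same $s$ passive robots and nothing else. The two partitions with passive singletons have $\delta=6+s$ and $\delta=12-2s$. The graph is locally rigid exactly when $s\ge2$, and globally rigid exactly when $s\ge3$. By (15), IAR requires $s\ge5$. The converse of Corollary 4.4 is thus false.

## VI. Conclusions

For generic states, the count (1) determines both the local and the global ambiguity left by one instant of bearing, bearing-rate and velocity measurements. It gives an exact and efficient test for directed sensing graphs. It also shows that, generically, the IAR graphs used in [1], [2] admit only trivial solutions, without any distance measurement.

The results concern uniqueness under exact measurements. They do not provide an observer, and they do not cover nongeneric motions, such as a team translating with one common velocity. A distributed observer that converges globally on every globally rigid graph is a natural next problem.
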